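\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\allowdisplaybreaks

\title{Fair prediction is worst-case optimal for efficient fair hiring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer selects a feasible set of applicants, drawn independently from a known population, to maximize their total expected performance. The selected set must be independent of the applicants' protected attributes. It is known that optimizing fair predictions of performance does not give the best such decision. We prove that, over general feasibility constraints, no efficient method has a better worst-case guarantee. For every population with finitely many groups and finite nonnegative mean performance, any improvement in the approximation ratio requires exponentially many calls to a solver for the underlying optimization problem. If the population can be sampled efficiently and $\mathrm{NP}\neq\mathrm{RP}$, no polynomial-time method improves the ratio even when it can read the solver's code. These bounds persist if parity is required only approximately and only for pairs of candidates. They disappear if it is required, approximately, only for single candidates. For centered populations we find the optimal ratio exactly when the groups are Gaussian, and when they form a location-scale family with exponential tails.
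\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a hospital is staffing its wards from a pool of $K$ applicants. Each application yields a score $S$, the expected performance of that person, and a protected attribute $Z$. Budgets, licenses and schedules limit which groups of people can be hired together. The hospital already owns software for these constraints: given any vector of scores, it returns a feasible set with the largest total. The hospital now wants the set of hires to be statistically independent of the protected attributes. How should it use the software?

One answer is to repair the scores first. Each score is replaced by a \textit{fair prediction}, which depends only on the applicant's percentile within his or her own group \citep{Chzhen20,LeGouic20}, and the software is run once. The result is exactly fair, whatever the constraints may be.

\citet{ZhRy22} showed that this answer is not optimal. For the problem of hiring one person, they derived the best fair policy and proved that it can strictly outperform ranking by fair predictions. Their policy looks at the composition of the whole pool and compares the groups directly. They concluded that fair decision-making is a problem class of its own, and proposed carrying their approach to other decision problems. Two questions follow. Is there a general, efficient way to make fair decisions that improves on fair prediction? And how much is there to gain?

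For worst-case guarantees we answer the first question completely, and the answer is no. Fix a population with finitely many groups and a finite nonnegative mean score. Let $\Gamma$ be the supremum, over all feasibility constraints, of the ratio between the value of the best fair policy and the value of fair prediction. Our results come in three parts:

\begin{enumerate}
\item The factor $\Gamma$ is the exact limit of efficient approximation (Theorems \ref{thm:oracle} and \ref{thm:np}, Corollary \ref{cor:ratio}). Fair prediction attains it with one call to the solver. Any better factor takes exponentially many calls. For populations that can be sampled efficiently, a better factor is also impossible in polynomial time with full access to the solver's code, unless $\mathrm{NP}=\mathrm{RP}$.
\item The difficulty begins with pairs. The lower bounds only use the requirement that the probability of hiring two given people \textit{together} be nearly unaffected by the group of either one. If only \textit{individual} hiring probabilities are constrained, polynomially many calls achieve the optimal value and parity up to any prescribed additive errors (Theorem \ref{thm:marginal}).
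\item We have $\Gamma=1$ if and only if the groups' score distributions are translates of one another. Suppose that the mean score is zero and that group $z$ has scale $\sigma_z$. Then $\Gamma=\sqrt{\E\sigma_Z^2}/\E\sigma_Z$ for Gaussian groups, and $\Gamma=\max_z\sigma_z/\E\sigma_Z$ for a location-scale family with exponential upper tail (Theorem \ref{thm:gamma}).
\end{enumerate}

The main idea is that \textit{every} example in which fair decisions beat fair predictions can be turned into a hardness result of the same size. We hide many copies of the example inside a larger problem, behind a set of decisions defined by hiring counts. The count-based decisions are good enough that the solver almost never needs to return anything else. They are also so symmetric that a fair policy can obtain from them essentially no more than fair prediction would. We never need to know which examples are extremal, which is why the theorem covers every population.

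The population is known throughout, so none of these limits is caused by estimation error. They are worst-case statements, and the hard problems are built for the purpose. For particular constraints, such as hiring one person, better policies can be computed. Our results show that such improvements must rely on special structure, beyond the ability to solve the optimization problem.

\section{Related work}\label{sec:lit}

The distinction between good predictions and good decisions is a central theme of prescriptive analytics \citep{ElGr22}. Four lines of work bear on its fair version.

\textit{1) Fair prediction and its use in decisions.} \citet{Chzhen20} and \citet{LeGouic20} found the least-squares optimal predictor under statistical parity. \citet{Gaucher23} showed that thresholding it gives optimal fair classifiers. \citet{StYa24} characterized the signals that are independent of a protected attribute in terms of quantile signals. These results support the use of percentiles when a decision concerns a single score. \citet{ZhRy22} showed that the conclusion fails once candidates compete, and their work is our starting point. Differences in variance between groups, which determine our formulas for $\Gamma$, were studied in a selection problem by \citet{Emelianov20}.

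\textit{2) The computational cost of fairness.} \citet{Agarwal18} reduced classification under linear parity constraints to unconstrained classification by a primal-dual method. Theorem \ref{thm:marginal} is an application of that idea. Known hardness results include those of \citet{Woodworth17}, which arise from learning within a hypothesis class, and \citet{Celis18}, which arise from deterministic quotas on many overlapping groups. In our setting nothing has to be learned, two groups are enough, and the problem without fairness is solvable exactly in polynomial time. We know of no earlier result that identifies the best efficient guarantee for decisions independent of the protected attributes.

\textit{3) From gap examples to hardness.} That a gap example can be converted into a matching hardness result is a principle due to \citet{Raghavendra08} for constraint satisfaction, under the Unique Games Conjecture, and to \citet{Vondrak13} for submodular maximization. We borrow the strategy of hiding an instance behind its symmetrization from the latter. Our use of list-decodable codes to pass from query bounds to NP-hardness follows \citet{DoVo12}. \citet{Chawla12} proved black-box lower bounds of a similar spirit in mechanism design. What is new here is a set of count-based decisions that conceals arbitrary hiring problems and whose fair value is governed by fair prediction.

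\textit{4) Gaussian concavity.} The Gaussian upper bound on $\Gamma$ uses the concavity of an expected log-partition function in the covariance matrix. Results of this type were proved for spin glasses by \citet{AuCh16} in the large-system limit, and by \citet[Proposition 5.5]{ChHoIs26} at finite size for covariances invariant under a symmetry group. We need a variant without symmetry. We derive it in the Appendix from an inequality of \citet{CE19}, as a tool for which we claim no priority. The lower bounds do not use it.

\section{Fair decisions under general constraints}\label{sec:model}

A \textit{population} is the law of a pair $(S,Z)$, where $\E|S|<\infty$ and $Z$ takes finitely many values $z$, with probabilities $\rho_z>0$. In the model of \citet{ZhRy22}, $S$ is the regression function $\beta^\top X$. We observe i.i.d.\ candidates $(S^k,Z^k)$, $k=1,\dots,K$, collected in vectors $\bS$ and $\bZ$.

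A \textit{hiring problem} is a nonempty set $A\subseteq\{0,1\}^K$ of feasible decisions, where $a_k=1$ means that candidate $k$ is hired. We write $h_A(w)=\max_{a\in A}w^\top a$. A \textit{policy} $\pi$ is a possibly randomized map from $(\bS,\bZ)$ into $A$, and its value is $V(\pi)=\E(\bS^\top\pi)$. It is \textit{fair} if $\pi$ is independent of $\bZ$. The \textit{ideal fair value} is
\[
V^*(A)=\sup\{V(\pi):\pi\text{ is fair}\}.
\]
When $A$ consists of the unit vectors, this is the independence requirement of \citet{ZhRy22}.

Section \ref{sec:prediction} describes the policy based on fair prediction. Section \ref{sec:weaker} introduces two relaxations of fairness.

\subsection{What fair prediction achieves}\label{sec:prediction}

Let $F_z$ and $Q_z$ be the cdf and the left-continuous quantile function of $S$ given $Z=z$. Let $U$ be drawn uniformly from $[F_Z(S-),F_Z(S)]$. Then $U$ is uniform on $(0,1)$ and independent of $Z$, and $S=Q_Z(U)$ almost surely. The \textit{fair prediction} is
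\[
\psi=\bar Q(U),\qquad \bar Q=\sum_z\rho_zQ_z .
\]
The policy $\pi^U$ selects a maximizer of $\bpsi^\top a$ over $A$, where $\bpsi=(\psi^1,\dots,\psi^K)$ and ties are broken by a fixed rule. It is a function of $(U^1,\dots,U^K)$, so it is fair. Since $\E(S^k\mid U^1,\dots,U^K)=\psi^k$, its value is
\[
V^U(A)=\E\,h_A(\bpsi).
\]

The two-candidate counterexample of \citet{ZhRy22} extends to every population whose groups differ by more than a shift. The proof is in the Appendix.

\begin{prop}\label{prop:shift}
If $Q_z-Q_{z'}$ is constant for all $z,z'$, then $V^*(A)=V^U(A)$ for every $A$. Otherwise, $V^*(A)>V^U(A)$ for $A=\{(1,0),(0,1)\}$.
\end{prop}

When $\E S\ge0$, Jensen's inequality gives $V^U(A)\ge0$, and we define
\begin{equation}\label{eq:gamma}
\Gamma=\inf\{g\ge1: V^*(A)\le g\,V^U(A)\text{ for all $K$ and all nonempty }A\subseteq\{0,1\}^K\}.
\end{equation}
This number depends only on the population. It is finite by Theorem \ref{thm:gamma}.

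\subsection{Two weaker notions of fairness}\label{sec:weaker}

Define the \textit{individual} and \textit{pairwise disparities} of a policy by
\begin{align*}
d_1(\pi)&=\max_k\ \E\big|\E(\pi_k\mid\bZ)-\E(\pi_k)\big|,\\
d_2(\pi)&=\max_{k,j}\ \E\big|\E(\pi_k\pi_j\mid Z^k)-\E(\pi_k\pi_j)\big|.
\end{align*}
The first measures how much one person's chances depend on the composition of the entire pool. The second measures how much the chance of hiring $k$ and $j$ together depends on the group of $k$ alone.

A fair policy has $d_1=d_2=0$. If exactly one person is hired, $d_1=0$ is equivalent to fairness. With several hires it is weaker. For example, it allows a department to favor one group when it hires few people and another group when it hires many.

\section{Efficient policies and their limits}\label{sec:main}

A \textit{solver} for $A$ is a map that takes a weight vector $w$ and returns a maximizer of $w^\top a$ over $A$. An \textit{algorithm} is a randomized procedure that receives $(\bS,\bZ)$, has access to a solver for $A$, and always returns an element of $A$. It may be tailored to the population. On each problem it induces a policy, and thus has a value and disparities.

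Section \ref{sec:lower} states the lower bounds, which are proved in Section \ref{sec:proof}. Section \ref{sec:marginal} shows that they fail for individual parity, and Section \ref{sec:threshold} evaluates $\Gamma$.

\subsection{Fair prediction cannot be improved efficiently}\label{sec:lower}

We first treat the solver as a black box. Only calls to the solver are counted; the algorithm may choose them adaptively and do unlimited computation in between.

\begin{thm}\label{thm:oracle}
Fix a population, a hiring problem $A$ and $\varepsilon>0$. There are constants $\delta,c,C>0$ and, for infinitely many $n$, a finite family $\mathcal F_n$ of problems on $Cn$ candidates, each with a solver, such that:
\begin{itemize}
\item[i)] Every $A'\in\mathcal F_n$ satisfies $V^*(A')\ge n(V^*(A)-\varepsilon)$ and $V^U(A')\ge n(V^U(A)-\varepsilon)$.
\item[ii)] If an algorithm makes at most $e^{cn}$ calls and has $d_2\le\delta$ on every member of $\mathcal F_n$, then on some member its value is at most $n(V^U(A)+\varepsilon)$.
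\end{itemize}
\end{thm}

Thus the advantage of the ideal policy on $A$ is reproduced $n$ times, and an efficient algorithm captures essentially none of it.

One might hope to do better by examining how the solver works. Suppose, then, that the algorithm receives the solver's program, together with $\bZ$ and the scores truncated to polynomially many binary places. Call the population \textit{samplable} if, in time polynomial in $\ell$, one can sample $(S,Z)$ with $S$ truncated to $\ell$ binary places, up to total variation error $1/\ell$. Finitely supported populations and Gaussian groups are samplable when their parameters are rational.

\begin{thm}\label{thm:np}
Fix a population, a hiring problem $A$ and $\varepsilon>0$. There are $\delta>0$ and a polynomial-time map from Boolean formulas $\varphi$ to an integer $n\ge1$ and a program for a solver of a problem $A_\varphi$, with the following properties. The program runs in time polynomial in the lengths of $\varphi$ and of its rational input $w$, and:
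\begin{itemize}
\item[i)] If $\varphi$ is satisfiable, then $V^*(A_\varphi)\ge n(V^*(A)-\varepsilon)$.
\item[ii)] If $\varphi$ is unsatisfiable, then $V^*(A_\varphi)\le n(V^U(A)+\varepsilon)$.
\item[iii)] Suppose that the population is samplable. If a polynomial-time algorithm has $d_2\le\delta$ and value greater than $n(V^U(A)+\varepsilon)$ on $A_\varphi$ for every satisfiable $\varphi$, then $\mathrm{NP}=\mathrm{RP}$.
\end{itemize}
\end{thm}

Say that an algorithm \textit{achieves factor $g$ with tolerance $\delta$} if, on every problem $A'$, it has $d_2\le\delta$ and value at least $V^*(A')/g$.

\begin{cor}\label{cor:ratio}
Let $\E S\ge0$. Fair prediction is exactly fair and achieves factor $\Gamma$ with one call to the solver. For every $1\le g<\Gamma$ there is $\delta>0$ such that:
\begin{itemize}
\item[i)] No black-box algorithm achieves factor $g$ with tolerance $\delta$ using $e^{o(N)}$ calls on problems with $N$ candidates.
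\item[ii)] If the population is samplable and $\mathrm{NP}\ne\mathrm{RP}$, no polynomial-time algorithm does so, even given the program of a polynomial-time solver.
\end{itemize}
\end{cor}

\begin{proof}
The first claim is the definition (\ref{eq:gamma}). Since $g<\Gamma$, there are $A$ and $\varepsilon>0$ with $V^*(A)-\varepsilon>g(V^U(A)+\varepsilon)$. Apply Theorems \ref{thm:oracle} and \ref{thm:np}.
\end{proof}

The tolerance $\delta$ does not shrink as the problem grows. The lower bounds therefore also apply to methods that are only approximately fair, such as policies estimated from historical data, once their pairwise disparity falls below $\delta$.

\subsection{Why individual parity is different}\label{sec:marginal}

The optimal policy of \citet{ZhRy22} shifts each group's scores by an amount that depends on the composition of the pool. This device does extend to general constraints, but what it secures is individual parity. Let $V^1(A)=\sup\{V(\pi):d_1(\pi)=0\}$, so that $V^1(A)\ge V^*(A)$.

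\begin{thm}\label{thm:marginal}
Let $\varepsilon,\delta\in(0,1)$, and suppose that one can sample $Z$, and sample $S$ given $Z$. There is a black-box algorithm that has $d_1\le\delta$ and value at least $V^1(A)-\varepsilon$ on every problem $A$ with $K$ candidates. Its numbers of calls, samples and arithmetic operations are polynomial in $K$, $\E|S|$, $1/\varepsilon$ and $1/\delta$.
\end{thm}

The algorithm and its analysis are in the Appendix. The two natural extensions of single-hire fairness therefore behave in opposite ways. Parity of individual hiring probabilities can be optimized efficiently to any accuracy. Once parity covers who is hired together, even in pairs, fair prediction has the best efficient guarantee.

\subsection{Characterization of the threshold}\label{sec:threshold}

The exact formulas below assume $\E S=0$, so that performance is measured relative to an average applicant. If the number of hires is fixed, the value of a policy is then its gain over hiring by lottery.

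\begin{thm}\label{thm:gamma}
\begin{itemize}
\item[i)] If $\E S\ge0$, then $\Gamma\le1/\min_z\rho_z$, and $\Gamma=1$ if and only if $Q_z-Q_{z'}$ is constant for all $z,z'$.
\end{itemize}
Now let $\E S=0$ and $S=\mu_Z+\sigma_Z\xi$, where $\xi$ has mean zero and is independent of $Z$, and the scales $\sigma_z\ge0$ are not all zero.
\begin{itemize}
\item[ii)] If $\xi$ is standard normal, then $\Gamma=\sqrt{\E\sigma_Z^2}\,/\,\E\sigma_Z$.
\item[iii)] If $t^{-1}\log P(\xi>t)\to-1$ as $t\to\infty$, then $\Gamma=\max_z\sigma_z\,/\,\E\sigma_Z$.
\end{itemize}
\end{thm}

The proof is in the Appendix. Taking $\sigma_z=0$ outside the smallest group in (iii) shows that the bound in (i) is attained.

To see the magnitudes, let a minority make up $15\%$ of the population. If its variance is half that of the majority, then $\Gamma<1.006$ for Gaussian scores. Fair prediction then loses less than $0.6\%$ of the ideal value, under any constraints and for any pool size. If instead its scale is twice that of the majority, then $\Gamma\approx1.047$ for Gaussian scores but $\Gamma\approx1.739$ for exponential tails. In the last case the ideal policy can be far better than fair prediction, yet by Corollary \ref{cor:ratio} no efficient method can guarantee any fixed part of the difference.

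\section{Proof of the lower bounds}\label{sec:proof}

Fix the population, $A\subseteq\{0,1\}^K$ and $\varepsilon>0$, and write $v=V^U(A)$. In this section, a \textit{constant} is a quantity that depends only on these.

Each hard problem is the union of a \textit{visible} set $D$ and some \textit{hidden} sets, each of which contains $n$ copies of $A$. Section \ref{sec:construction} defines them. Section \ref{sec:value} shows that a policy with small pairwise disparity must often leave $D$ to earn more than $n(v+\varepsilon)$. Section \ref{sec:reveal} shows that a solver rarely needs to leave $D$. Sections \ref{sec:pforacle} and \ref{sec:pfnp} combine these facts.

\subsection{Construction}\label{sec:construction}

\textit{Constants.} Put $\eta=\varepsilon/(28K)$. For $p\in[0,1]$ and $u\in(0,1)$, let
\[
L(p)=\int_{1-p}^1\bar Q(u')\,du',\qquad s(u)=\E\big(S-Q_Z(u)\big)_+ .
\]
Each $Q_z$ is nondecreasing, so $s(u)=\int_u^1(\bar Q(u')-\bar Q(u))\,du'=\E(\psi-\bar Q(u))_+$. We use the formula of \citet{RoUr00},
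\[
L(p)=\inf_{0<u<1}\big\{p\,\bar Q(u)+s(u)\big\}.
\]
The infimum is attained at $u=1-p$ for $0<p<1$, and is approached as $u\to1-p$ for $p\in\{0,1\}$. Since $L$ is continuous and $[0,1]$ is compact, there are a finite set $\cU\subset(0,1)$ and a map $p\mapsto u(p)\in\cU$ with
\begin{equation}\label{eq:grid}
p\,\bar Q(u(p))+s(u(p))\le L(p)+\eta,\qquad 0\le p\le1 .
\end{equation}
Let $C_0=2|\cU|\max_z\max_{u\in\cU}|Q_z(u)|$ and $\delta=\varepsilon/(8K(C_0+1))$. By the law of large numbers in $L^1$, we can fix a power of two $m\ge2$ such that $\eta m\ge1$, $\eta m\ge|\cU|\,\E|S|$, and
\begin{equation}\label{eq:lln}
\E\Delta\le\eta m,\qquad\text{where }\ \Delta=\max_{u\in\cU}\Big|\sum_{j=1}^m\big(S^j-Q_{Z^j}(u)\big)_+-m\,s(u)\Big| .
\end{equation}

\textit{Departments and blocks.} A \textit{department} consists of $m$ \textit{regular} candidates, indexed by $\mathbb Z_m$, and $|\cU|$ further candidates called \textit{markers}. All of them are ordinary draws from the population. A decision for a department is a pair $(x,y)\in\{0,1\}^m\times\{0,1\}^{\cU}$, and $|x|$ denotes the number of regular hires. The decision is \textit{consistent} if $x=0$ or if $y$ is the unit vector at $u(|x|/m)$. Markers let a condition on pairs of candidates detect how many people a department has hired.

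A \textit{block} consists of $K$ departments. The \textit{cost} of a block decision $a=(x_k,y_k)_{k\le K}$ is the integer
\[
\kappa(a)=\Big\lceil m\sum_{k=1}^K\Big(L(|x_k|/m)+C_0\,1_{\{(x_k,y_k)\text{ is not consistent}\}}\Big)\Big\rceil .
\]
Define the integer constants $\kappa_0=\lceil mv/2\rceil+1$ and $R=2\max_a|\kappa(a)|+|\kappa_0|+1$.

\textit{The visible set.} Take $B\ge2R$ blocks. Let $N=BK(m+|\cU|)$ be the number of candidates, and put $n=Bm/2$ and $J=\lceil B/R\rceil$. Writing $a_b$ for the part of a decision in block $b$, let
\begin{equation}\label{eq:D}
D=\Big\{a\in\{0,1\}^N:\ \sum_{b=1}^B\kappa(a_b)\le B\kappa_0+R(J+1)\Big\}.
\end{equation}

\textit{The hidden sets.} Let $T=\mathbb Z_m^K\times\{0,1\}^{K\times\cU}$. Its size $q$ is a constant and a power of two. A symbol $t=(\theta,y)\in T$ defines $m/2$ disjoint \textit{teams} in a block: for $i=1,\dots,m/2$, team $i$ consists of regular candidate $i+\theta_k$ of department $k$, for $k=1,\dots,K$. Let $A_t$ be the set of block decisions in which
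\begin{itemize}
\item the hires within each team form an element of $A$;
\item no regular candidate outside the teams is hired;
\item the markers are hired according to $y$.
\end{itemize}
For a word $\tau\in T^B$, let $A_\tau=\prod_bA_{\tau_b}$. This set has $n$ teams.

Applying a fair policy for $A$ independently to each team gives a fair policy for $A_\tau$. The markers contribute at least $-BK|\cU|\,\E|S|\ge-2K\eta n$ to its value, and the same is true of their contribution to $\E h_{A_\tau}(\bpsi)$. Hence every problem $A'\supseteq A_\tau$ satisfies
\begin{equation}\label{eq:complete}
V^*(A')\ge n(V^*(A)-\varepsilon),\qquad V^U(A')\ge n(v-\varepsilon).
\end{equation}

\subsection{Bound on the value of visible decisions}\label{sec:value}

\begin{lem}\label{lem:value}
Every policy $\pi$ with values in $\{0,1\}^N$ and $d_2(\pi)\le\delta$ satisfies
\[
V(\pi)\le n\Big(v+\frac{3\varepsilon}{4}+R\cdot P(\pi\notin D)\Big).
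\]
In particular, $V(\pi)>n(v+\varepsilon)$ implies $P(\pi\notin D)>c_0$, where $c_0=\varepsilon/(4R)$.
\end{lem}

\begin{proof}
Consider one department, with regular candidates $(S^j,Z^j)$, and let $(x,y)$ be the decision that $\pi$ makes there. Put $p=|x|/m$ and $\hat u=u(p)$. For each $j$,
\[
S^jx_j\le x_jQ_{Z^j}(\hat u)+\big(S^j-Q_{Z^j}(\hat u)\big)_+ .
\]
Summing over $j$ and using (\ref{eq:grid}) and the definition of $\Delta$, we obtain
\begin{equation}\label{eq:pathwise}
\sum_jS^jx_j\le mL(p)+\eta m+\Delta+W',\qquad W'=\sum_jx_j\big(Q_{Z^j}(\hat u)-\bar Q(\hat u)\big).
\end{equation}
We compare $W'$ with
\[
W=\sum_j\sum_{u\in\cU}x_jy_u\big(Q_{Z^j}(u)-\bar Q(u)\big).
\]
If the decision is consistent, then $W=W'$. In every case, $|W-W'|\le C_0m$. Since $\E Q_Z(u)=\bar Q(u)$, each term of $W$ has expectation
\[
\E\Big[\big(\E(x_jy_u\mid Z^j)-\E(x_jy_u)\big)\,Q_{Z^j}(u)\Big]\le\delta\max_z|Q_z(u)|,
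\]
so $\E W\le C_0m\delta$. The markers of the department add at most $|\cU|\,\E|S|\le\eta m$ to the value. Taking expectations in (\ref{eq:pathwise}), applying (\ref{eq:lln}), and summing over all $BK$ departments gives
\begin{equation}\label{eq:costbound}
V(\pi)\le\E\sum_b\kappa(\pi_b)+2Kn\,(3\eta+C_0\delta).
\end{equation}

We have $R(J+1)\le B+2R\le2B$, $\kappa_0\le mv/2+2$, and $B=2n/m\le2\eta n$. The budget in (\ref{eq:D}) is therefore at most $nv+4B\le n(v+8\eta)$. Because $\kappa\le\kappa_0+R$, no decision exceeds the budget by more than $BR\le nR$. Thus
\[
\E\sum_b\kappa(\pi_b)\le n\big(v+8\eta+R\cdot P(\pi\notin D)\big).
\]
Insert this into (\ref{eq:costbound}), and note that $8\eta+6K\eta\le\varepsilon/2$ and $2KC_0\delta\le\varepsilon/4$.
\end{proof}

\subsection{Bound on what the solver reveals}\label{sec:reveal}

For a weight vector $w$ on one block, let $\bar h(w)=q^{-1}\sum_{t\in T}h_{A_t}(w)$. The next lemma is where fair prediction enters. It says that, for \textit{any} weights, the average optimum of the hidden sets can be matched at a cost determined by $v$.

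\begin{lem}\label{lem:round}
For every weight vector $w$ on one block, there is a random block decision $a$ with $\E(w^\top a)=\bar h(w)$ and $\E\kappa(a)\le\kappa_0$.
\end{lem}

\begin{proof}
Let $a(t)$ maximize $w^\top a$ over $A_t$, and let $\alpha=q^{-1}\sum_ta(t)$, so that $w^\top\alpha=\bar h(w)$. Every marker coordinate of $\alpha$ equals $1/2$. Every regular candidate belongs to a team for exactly half of the symbols, so the regular coordinates satisfy $\alpha_{k,j}\le1/2$.

Draw $\zeta$ uniformly from $(0,1/2]$. Put $x_{k,j}=1_{\{\alpha_{k,j}\ge\zeta\}}$, and let $y_k$ be the unit vector at $u(|x_k|/m)$. By an independent fair coin, let $a$ be either $(x_k,y_k)_{k\le K}$ or $(0,\one-y_k)_{k\le K}$. In both cases all departments are consistent. Moreover $\E a=\alpha$, which proves the first claim.

For the cost, let $g_i$ be the average of $\bar Q$ over $(1-\frac im,1-\frac{i-1}m)$, so that $mL(i/m)=g_1+\dots+g_i$. In each department, list the regular candidates in decreasing order of $\alpha_{k,j}$ and give the $i$th one weight $g_i$. Give the markers weight zero, and call the resulting vector $\omega$. The regular hires of $a$ always form an initial segment of each list. Hence $\kappa(a)=\lceil\omega^\top a\rceil$, and
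\[
\E\kappa(a)\le1+\omega^\top\alpha\le1+\bar h(\omega).
\]
For a uniformly random symbol, the weights of the members of a given team are $g_{I_1},\dots,g_{I_K}$, with $I_k$ independent and uniform on $\{1,\dots,m\}$. This vector has the law of the conditional expectation of $\bpsi$ given $\lceil mU^1\rceil,\dots,\lceil mU^K\rceil$. Since $h_A$ is convex, Jensen's inequality yields
\[
\bar h(\omega)=\frac m2\,\E\,h_A(g_{I_1},\dots,g_{I_K})\le\frac m2\,\E\,h_A(\bpsi)=\frac{mv}2 . \qedhere
\]
\end{proof}

Say that $w\in\R^N$ \textit{exposes} a word $\tau$ if $h_{A_\tau}(w)>h_D(w)$. A weight vector can only expose words with which it is strongly correlated.

\begin{lem}\label{lem:expose}
The set $D$ is nonempty. For every $w\in\R^N$ there are functions $f_1,\dots,f_B:T\to[1-q,1]$, each summing to zero over $T$, such that every word $\tau$ exposed by $w$ satisfies
\begin{equation}\label{eq:corr}
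\sum_{b=1}^Bf_b(\tau_b)>\frac BR .
\end{equation}
For rational $w$, these functions can be computed in polynomial time.
\end{lem}

\begin{proof}
Let $e_b(t)=h_{A_t}(w_b)-\bar h(w_b)$ and $r_b=\max_te_b(t)\ge0$. Let $\mathcal J$ be a set of $J$ blocks with the largest values of $r_b$. We first exhibit an element of $D$ showing that
\begin{equation}\label{eq:shadow}
h_D(w)\ge\sum_b\bar h(w_b)+\sum_{b\in\mathcal J}r_b .
\end{equation}

In each block $b\in\mathcal J$, take the best decision in $\bigcup_tA_t$. It has weight $\bar h(w_b)+r_b$ and cost at most $\kappa_0+R$.

For the other blocks, consider the linear program that chooses a probability distribution over decisions for each block, to maximize total expected weight subject to total expected cost at most $(B-J)\kappa_0$. By Lemma \ref{lem:round}, it is feasible and its value is at least $\sum_{b\notin\mathcal J}\bar h(w_b)$. Apart from nonnegativity it has $B-J+1$ constraints, so an optimal vertex randomizes in at most one block. Replace the distribution in that block by the decision of largest weight in its support. The weight does not fall, and the cost rises by at most $R$. The combined decision lies in $D$ and proves (\ref{eq:shadow}).

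By (\ref{eq:shadow}), every exposed word satisfies
\begin{equation}\label{eq:excess}
\sum_be_b(\tau_b)>\sum_{b\in\mathcal J}r_b .
\end{equation}
Let $r=\min_{b\in\mathcal J}r_b$. If $r=0$, then $r_b=0$ for $b\notin\mathcal J$, so (\ref{eq:excess}) is impossible and we take $f_b=0$. Otherwise, let $f_b=e_b/\max\{r,r_b\}$. Then $f_b\le1$ and $f_b$ sums to zero, so $f_b\ge1-q$. For $b\notin\mathcal J$ we have $e_b=rf_b$. For $b\in\mathcal J$ we have $e_b=r_bf_b\le rf_b+r_b-r$. Substituting into (\ref{eq:excess}) gives $\sum_bf_b(\tau_b)>J\ge B/R$.

Blocks have constant size, so all the quantities $e_b(t)$ can be found by enumeration.
\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}\label{sec:pforacle}

Let $\mathcal F_n=\{D\cup A_\tau:\tau\in T^B\}$. The ratio $N/n$ is a constant, and (i) is (\ref{eq:complete}). Fix a solver for $D$. The solver for $D\cup A_\tau$ gives the same answer unless $w$ exposes $\tau$, in which case it returns a maximizer over $A_\tau$.

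Let $\tau$ be uniform on $T^B$, and put $c_1=(Rq)^{-2}$. By Lemma \ref{lem:expose} and Hoeffding's inequality, any fixed $w$ exposes $\tau$ with probability at most $e^{-2c_1B}$. Set $c=2c_1/m$, so that $e^{cn}=e^{c_1B}$, and consider an algorithm as in (ii).

Fix $\bS$, $\bZ$ and the algorithm's internal randomness. Run it with the solver for $D$, stopping it if it exceeds $e^{c_1B}$ calls. List the weight vectors that it submits, and if it returns a decision $a$, add the vector $2a-\one$. This list does not depend on $\tau$.

Suppose that no vector on the list exposes $\tau$. Then the run on $D\cup A_\tau$ is identical, and returns the same $a\in D\cup A_\tau$. Now $a$ is the unique maximizer of the weight vector $2a-\one$ over $\{0,1\}^N$. If $a$ were not in $D$, that vector would expose $\tau$. So $a\in D$.

Let $\pi^\tau$ be the policy induced on $D\cup A_\tau$. By the union bound,
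\[
q^{-B}\sum_\tau P(\pi^\tau\notin D)\le(e^{c_1B}+1)\,e^{-2c_1B},
\]
which is at most $c_0$ for all large $B$. For some $\tau$ we then have $P(\pi^\tau\notin D)\le c_0$, and Lemma \ref{lem:value} gives (ii). \qed

\subsection{Proof of Theorem \ref{thm:np}}\label{sec:pfnp}

We replace the random word by the encoding of a satisfying assignment. The following known result is obtained by concatenating Reed--Solomon and Hadamard codes.

\begin{lem}[\citealp{GuSu00}]\label{lem:code}
Fix a prime power $q$, an alphabet $T$ of size $q$, and $\gamma>0$. For every $\ell$ there is an injective map $\mathrm{Enc}:\{0,1\}^\ell\to T^B$, with $B$ polynomial in $\ell$, such that the following tasks take time polynomial in $\ell$: computing $\mathrm{Enc}$, and listing all messages whose encodings agree with a given word in at least $(1/q+\gamma)B$ positions.
\end{lem}

Use this code with $\gamma=1/(Rq^2)$. Let $\varphi$ have $\ell$ variables, adding unused ones if necessary so that $B\ge2R$. Define
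\[
A_\varphi=D\ \cup\bigcup_{\chi\text{ satisfies }\varphi}A_{\mathrm{Enc}(\chi)} .
\]
Part (i) follows from (\ref{eq:complete}). If $\varphi$ is unsatisfiable, then $A_\varphi=D$, and (ii) follows from Lemma \ref{lem:value}.

\textit{The solver.} Let $w$ be rational. Each block has a constant number of decisions, with bounded integer costs. A maximizer over $D$ can therefore be found in polynomial time by dynamic programming on the accumulated cost.

It remains to find the assignments whose encodings are exposed. Compute the functions $f_b$ of Lemma \ref{lem:expose}, and let
\[
p_b(t)=\frac1q+\frac{f_b(t)}{q^2},
\]
which is a probability vector on $T$. For each $b$, cut $[0,1)$ into consecutive half-open intervals of lengths $p_b(t)$, $t\in T$. Each point $\zeta\in[0,1)$ then defines a word, whose $b$th symbol labels the interval of the $b$th partition that contains $\zeta$. At most $qB$ different words arise, and they can be read off at the left endpoints of the intervals.

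If $\tau$ is exposed and $\zeta$ is uniform, then by (\ref{eq:corr}) the expected number of agreements between $\tau$ and this word is
\[
\sum_bp_b(\tau_b)>\Big(\frac1q+\gamma\Big)B .
\]
Hence $\tau$ has at least $(1/q+\gamma)B$ agreements with one of these words. Decoding all of them gives, in polynomial time, a list containing every $\chi$ for which $\mathrm{Enc}(\chi)$ is exposed. For each listed $\chi$ that satisfies $\varphi$, optimize over $A_{\mathrm{Enc}(\chi)}$ block by block. The best decision found, including the one from $D$, is a maximizer over $A_\varphi$. This is a single program, containing a finite table of constants, into which $\varphi$ is substituted.

\textit{Proof of (iii).} Given $\varphi$, simulate the truncated scores and attributes of $N$ candidates to within total variation distance $c_0/2$. Run the algorithm on $A_\varphi$, with a polynomial clock, to obtain $a$. Accept if $a\notin D$ and the solver returns $a$ on input $2a-\one$. The second test checks that $a\in A_\varphi$, so an unsatisfiable formula is never accepted. By Lemma \ref{lem:value}, a satisfiable formula is accepted with probability at least $c_0/2$, which is a positive constant. Thus satisfiability is in $\mathrm{RP}$. \qed

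\section{Conclusion}

Fair decisions can be better than decisions based on fair predictions whenever the groups differ by more than a shift. We have shown that this advantage cannot be guaranteed by any efficient general-purpose method. For every population, each example that separates the two approaches gives rise to problems on which the same separation is computationally out of reach. Repairing the scores and calling the solver once is therefore a worst-case optimal way to make a fair decision, and for centered Gaussian populations with comparable group variances it is also close to ideal.

Our results leave two ways to do better. One is to require parity only for individual hiring probabilities. The other is to use the structure of the constraints, as \citet{ZhRy22} do for a single hire. We have not determined which familiar constraints, such as matchings or matroids, allow this. Nor do we have a formula for $\Gamma$ in an arbitrary population, although Corollary \ref{cor:ratio} does not need one.

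\section{Appendix: proofs}

Throughout, $\mu_z=\E(S\mid Z=z)$, $\bar\mu=\E S$, and $\bmu=(\mu_{Z^1},\dots,\mu_{Z^K})$. A fair policy satisfies $\E(\bmu^\top\pi)=\bar\mu\,\E(\one^\top\pi)$, and therefore
\begin{equation}\label{eq:center}
V(\pi)=\E\big[(\bS-\bmu+\bar\mu\one)^\top\pi\big]\le\E\,h_A(\bS-\bmu+\bar\mu\one).
\end{equation}

\subsection{Proof of Proposition \ref{prop:shift}}

If the quantile functions differ by constants, then $\bS-\bmu+\bar\mu\one=\bpsi$, and (\ref{eq:center}) gives $V^*(A)\le V^U(A)$. The reverse inequality always holds.

Now suppose that $Q_z-Q_{z'}$ is not constant, and let $A=\{(1,0),(0,1)\}$. The policy $\pi$ that hires the candidate with the larger $U^k$ has value $V^U(A)$. On the event $\bZ=(z,z')$, let $G=Q_z(U^1)-Q_{z'}(U^2)$, and let $c$ be a median of $G$. On this event, let $\pi'$ hire candidate 1 if $G>c$ and candidate 2 if $G<c$, randomizing on ties so that each is hired with probability $1/2$. Elsewhere, let $\pi'=\pi$.

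Then $\pi'$ is fair. Its conditional gain over $\pi$ on this event is $\E[(G-c)(\pi'_1-\pi_1)]$, and the integrand is nonnegative. If the gain were zero, we would have $G\ge c$ almost surely on $\{U^1>U^2\}$ and $G\le c$ almost surely on $\{U^1<U^2\}$. Approaching the diagonal from both sides would give $Q_z-Q_{z'}=c$ at every common point of continuity, and hence everywhere by left-continuity. This is a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:marginal}}

We use projected online gradient ascent \citep{Zinkevich03}. For $M$ linear payoffs with gradient norms at most $G$, on a compact convex set of diameter $d$, the step size $d/(G\sqrt M)$ gives average regret at most $dG/\sqrt M$ on every sequence.

Let $\Lambda=2(2K\,\E|S|+1)/\delta$ and $M=\lceil(3\Lambda K/\varepsilon)^2\rceil$. Draw independent profiles $\bZ_1,\dots,\bZ_M$. For each $i$, draw score vectors $\bS_{i1},\dots,\bS_{iM}$ independently from their conditional law given $\bZ_i$. Start from $p_1=0$, and do the following for $i=1,\dots,M$:
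\begin{enumerate}
\item Set $\lambda_{i1}=0$. For $j=1,\dots,M$, let $a_{ij}$ be the solver's answer to $\bS_{ij}-\lambda_{ij}$. Obtain $\lambda_{i,j+1}$ by a gradient step on $[-\Lambda,\Lambda]^K$ for the payoff $\lambda\mapsto\lambda^\top(a_{ij}-p_i)$.
\item Let $\bar a_i$ and $\bar\lambda_i$ be the averages over $j\le M$. Obtain $p_{i+1}$ by a gradient step on $[0,1]^K$ for the payoff $p\mapsto\bar\lambda_i^\top p$.
\end{enumerate}
The algorithm first draws a uniform pair of indices $(I,I')$. It uses the actual profile as $\bZ_I$ and the actual scores as $\bS_{II'}$, simulates the rest, and returns $\pi=a_{II'}$. The law of the array is the same for every value of $(I,I')$, so the array is independent of these indices.

Let $\pi^\circ$ be any policy with $d_1(\pi^\circ)=0$, and let $p^\circ=\E\pi^\circ$. Constant policies show that one exists. Given $\bZ_i$ and all earlier draws, $\lambda_{ij}$ is fixed and $\pi^\circ(\bS_{ij},\bZ_i)$ has mean $p^\circ$. The optimality of $a_{ij}$ thus gives
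\[
\E(\bS_{ij}^\top a_{ij})\ge V(\pi^\circ)+\E\big[\lambda_{ij}^\top(a_{ij}-p_i)\big]+\E\big[\lambda_{ij}^\top(p_i-p^\circ)\big].
\]
The two regret bounds are
\[
\frac1M\sum_j\lambda_{ij}^\top(a_{ij}-p_i)\ge\Lambda\|\bar a_i-p_i\|_1-\frac{2\Lambda K}{\sqrt M},\qquad
\frac1M\sum_i\bar\lambda_i^\top(p_i-p^\circ)\ge-\frac{\Lambda K}{\sqrt M}.
\]
Averaging over $i$ and $j$, we obtain
\[
V(\pi)\ge V(\pi^\circ)+\Lambda\,\E\|\bar a_I-p_I\|_1-\varepsilon .
\]
This proves the claim about the value. All values lie within $\pm K\,\E|S|$, so it also gives $\E\|\bar a_I-p_I\|_1\le\delta/2$. Finally, $\E(\pi\mid\bZ)=\E(\bar a_I\mid\bZ_I)$, while $p_I$ is independent of $\bZ_I$. Hence $\E\|\E(\pi\mid\bZ)-\E p_I\|_1\le\delta/2$, and $d_1(\pi)\le\delta$ by the triangle inequality. \qed

\subsection{Proof of Theorem \ref{thm:gamma}}

\textit{A general upper bound.} Suppose that $\bar\mu\ge0$, $g\ge1$, and
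\begin{equation}\label{eq:cx}
\int_u^1(Q_z-\mu_z)\le g\int_u^1(\bar Q-\bar\mu)\qquad\text{for all $z$ and all }u\in(0,1).
\end{equation}
This is the quantile criterion for $Q_z(U)-\mu_z$ to be dominated by $g(\psi-\bar\mu)$ in convex order \citep[Section 3.A]{ShSh07}. Conditionally on $\bZ$ the scores are independent, so we may replace them one at a time in (\ref{eq:center}). Since $h_A$ is convex, nondecreasing and positively homogeneous,
\[
V^*(A)\le\E\,h_A\big(g(\bpsi-\bar\mu\one)+\bar\mu\one\big)\le\E\,h_A(g\bpsi)=g\,V^U(A).
\]
Thus (\ref{eq:cx}) implies $\Gamma\le g$.

\textit{Part (i).} The integrals on the left of (\ref{eq:cx}) are nonnegative, and their $\rho$-weighted average is the integral on the right. Hence (\ref{eq:cx}) holds with $g=1/\min_z\rho_z$. The characterization of $\Gamma=1$ is Proposition \ref{prop:shift}.

In the remaining parts, write $\bar\sigma=\E\sigma_Z$. We realize $\xi^k$ as the $U^k$-quantile of $\xi$, so that $\psi^k=\bar\sigma\xi^k$. The lower bounds use the problem $A_{l,M}$ of hiring exactly one of $l$ disjoint teams of size $M$.

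\textit{Part (iii).} Condition (\ref{eq:cx}) holds with $g=\max_z\sigma_z/\bar\sigma$. For the converse, the exponential moment bound on a maximum gives, for $0<\theta<1$,
\[
V^U(A_{l,M})\le\frac{\bar\sigma}\theta\big(\log l+M\log\E e^{\theta\xi}\big),
\]
and the moment is finite. Now let each team nominate the first of its members with the largest $\sigma_{Z^k}$, and hire the team whose nominee has the largest percentile. Given $\bZ$, the winning team is uniform and is independent of the winning percentile, so this policy is fair. The means $\mu_{Z^k}$ and the noise of the other members contribute zero in expectation. Its value is therefore
\[
\E\Big(\max_{k\le M}\sigma_{Z^k}\Big)\cdot\E\Big(\max_{i\le l}\xi^i\Big).
\]
The tail condition implies that the second factor is at least $(1-o(1))\log l$. Letting $l\to\infty$, then $\theta\to1$, then $M\to\infty$, we obtain $\Gamma\ge\max_z\sigma_z/\bar\sigma$.

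\textit{Part (ii).} Write $\hat\sigma=\sqrt{\E\sigma_Z^2}$. In $A_{2,M}$, hire the team with the larger sum of centered scores $S^k-\mu_{Z^k}$, tossing a coin on ties. This policy is fair by symmetry. Its value is $(2\pi)^{-1/2}\,\E\big(\sum_{k\le2M}\sigma_{Z^k}^2\big)^{1/2}$, while $V^U(A_{2,M})=(2\pi)^{-1/2}\bar\sigma\sqrt{2M}$, with $\pi$ here the usual constant. Letting $M\to\infty$ gives $\Gamma\ge\hat\sigma/\bar\sigma$.

For the upper bound, let $f(x)=\log(1+\sum_{i=1}^de^{x_i})$ on $\R^d$. The following lemma is proved in Section \ref{sec:concave}.

\begin{lem}\label{lem:concave}
Let $\nu_0,\dots,\nu_d>0$ sum to one. The function
\[
\Phi(\Sigma)=\inf_{\lambda\in\R^d}\Big\{\E f(H+\lambda)-\sum_{i=1}^d\nu_i\lambda_i\Big\},\qquad H\sim\mathcal N(0,\Sigma),
\]
is concave on the positive definite matrices.
\end{lem}

Let $\pi$ be a fair policy that takes the values $a_0,\dots,a_d\in A$ with probabilities $\nu_i>0$, and write $\pi=a_I$. If $d=0$, its value is zero, so assume $d\ge1$. Let $G_1,\dots,G_d$ be standard normal and independent of everything else. For $b>0$, put $H_0=0$ and
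\[
H_i=b\,(\bS-\bmu)^\top(a_i-a_0)+G_i,\qquad i=1,\dots,d .
\]
By the equality in (\ref{eq:center}), $\E H_I=bV(\pi)$. Given $\bZ$, the vector $H=(H_1,\dots,H_d)$ is centered Gaussian with a positive definite covariance $\Sigma_{\bZ}$, and $I$ has law $\nu$. For every $\lambda\in\R^d$, with $\lambda_0=0$, we have $H_I+\lambda_I\le f(H+\lambda)$. Hence $\E(H_I\mid\bZ)\le\Phi(\Sigma_{\bZ})$.

The matrix $\E\Sigma_{\bZ}$ is the covariance of the Gaussian vector $\hat H_i=b\hat\sigma\,\bxi^\top(a_i-a_0)+G_i$, where $\bxi=(\xi^1,\dots,\xi^K)$. By Lemma \ref{lem:concave}, Jensen's inequality, and the choice $\lambda=0$,
\[
bV(\pi)\le\Phi(\E\Sigma_{\bZ})\le\E f(\hat H)\le b\hat\sigma\,\E\,h_A(\bxi)+\E\max_i|G_i|+\log(d+1).
\]
Divide by $b$ and let $b\to\infty$. Since $V^U(A)=\bar\sigma\,\E\,h_A(\bxi)$, we obtain $\Gamma\le\hat\sigma/\bar\sigma$. \qed

\subsection{Proof of Lemma \ref{lem:concave}}\label{sec:concave}

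We use Theorem 4 of \citet{CE19}, which reads as follows. Let $g$ be an integrable $C^2$ map from $\R^d$ to the positive definite $d\times d$ matrices. For a matrix $\Omega$ with columns $\Omega_1,\dots,\Omega_d$, define
\[
\mathcal Q_x(\Omega)=-\sum_{j,k}\Omega_k^\top\,g\,\partial_k(g^{-1}\partial_jg)\,\Omega_j ,
\]
and suppose that $\mathcal Q_x\ge0$ for all $x$. Then every $C^1$ map $F:\R^d\to\R^d$ with $\int F^\top gF<\infty$ satisfies
\begin{equation}\label{eq:BL}
\min_{c\in\R^d}\int(F-c)^\top g\,(F-c)\,dx\le\int\sup_{\mathcal Q_x(\Omega)\le1}\Big(\sum_k(\partial_kF)^\top g\,\Omega_k\Big)^2dx .
\end{equation}

Let $p=\nabla f$ and $C=\nabla^2f=\diag(p)-pp^\top$, which is positive definite. Fix a positive definite $\Sigma$ and a symmetric matrix $\Theta$. The infimum defining $\Phi(\Sigma)$ is attained at some $\lambda$, because $\E f(H+\lambda)\ge f(\lambda)$ and $f(\lambda)-\sum_i\nu_i\lambda_i$ is coercive. Let $\phi$ be the density of $H+\lambda$.

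\textit{Step 1: a variance inequality.} We apply (\ref{eq:BL}) with $g=\phi C$ and $F=\Theta p$. Let $e_j$ be the unit vectors. Differentiating $(Cy)_i=p_i(y_i-p^\top y)$ shows that, for $y\in\R^d$,
\[
C^{-1}(\partial_jC)\,y=(y_j-p^\top y)\,e_j-p_jy .
\]
Differentiating again, and adding the contribution of $\phi$,
\[
-\partial_k(g^{-1}\partial_jg)\,y=(Cy)_k\,e_j+\big(C_{jk}+(\Sigma^{-1})_{jk}\big)\,y .
\]
Put $W=C^{1/2}\Omega C^{1/2}$ and $W_s=(W+W^\top)/2$. Then
\[
\mathcal Q_x(\Omega)=\phi\,\big[\tr(W^2)+\tr(W^\top W)+\tr(\Omega^\top C\Omega\Sigma^{-1})\big]\ge2\phi\,\tr(W_s^2).
\]
Since $\partial_kF=\Theta Ce_k$ and $\Theta$ is symmetric,
\[
\sum_k(\partial_kF)^\top g\,\Omega_k=\phi\,\tr\big(C^{1/2}\Theta C^{1/2}W_s\big).
\]
By (\ref{eq:BL}) and the Cauchy--Schwarz inequality, there is $c\in\R^d$ with
\begin{equation}\label{eq:variance}
\int(\Theta p-c)^\top C\,(\Theta p-c)\,\phi\,dx\le\frac12\int\tr(\Theta C\Theta C)\,\phi\,dx .
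\end{equation}

\textit{Step 2: an upper bound that touches $\Phi$.} Let $\lambda'$ have coordinates $\lambda'_i=c_i-\Theta_{ii}/2$. For small $|t|$, let $H_t\sim\mathcal N(0,\Sigma+t\Theta)$ and
\[
\Psi(t)=\E f(H_t+\lambda+t\lambda')-\sum_{i=1}^d\nu_i(\lambda_i+t\lambda'_i).
\]
Then $\Psi(t)\ge\Phi(\Sigma+t\Theta)$, with equality at $t=0$. All derivatives of $f$ of positive order are bounded, so the Gaussian heat equation gives $\Psi''(0)=\int(\mathcal D^2f)\,\phi\,dx$, where
\[
\mathcal D=\frac12\sum_{i,j}\Theta_{ij}\partial_i\partial_j+\sum_i\lambda'_i\partial_i .
\]

The derivatives of $f$ at $x$ are the cumulants of a random vector $X$ that equals $e_i$ with probability $p_i(x)$, and zero otherwise. With $Y=X-p$, the formulas for cumulants of orders two, three and four give
\[
\mathcal D^2f=\Var\Big(\frac12Y^\top\Theta Y+\lambda'^\top Y\Big)-\frac12\tr(\Theta C\Theta C).
\]
Because $X^\top\Theta X=\sum_i\Theta_{ii}X_i$, the variable inside the variance differs from $(c-\Theta p)^\top X$ by a constant. Its variance is thus $(\Theta p-c)^\top C(\Theta p-c)$, and (\ref{eq:variance}) yields $\Psi''(0)\le0$.

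\textit{Step 3: concavity.} We have shown that, for every positive definite $\Sigma$ and every symmetric $\Theta$,
\[
\limsup_{t\to0}\frac{\Phi(\Sigma+t\Theta)+\Phi(\Sigma-t\Theta)-2\Phi(\Sigma)}{t^2}\le0 .
\]
The function $\Phi$ is continuous because $f$ is Lipschitz. Restrict it to a segment, parametrized by $t$, and subtract $\epsilon t^2$ for some $\epsilon>0$. The result has a strictly negative upper second difference at every interior point, so its difference from a chord has no interior minimum. It therefore lies above all its chords. Letting $\epsilon\to0$ proves the lemma. \qed

\end{document}
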